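# Optimal Adjustment and Efficient Estimation of Extremal Quantile Treatment Effects in Causal Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of extremal quantile treatment effects remove confounding by adjusting for covariates, which are taken as given. We ask which covariates should be used. For the average treatment effect, a causal graph with hidden variables may not determine the answer, because the best adjustment set can depend on the unknown distribution. We show that this obstruction disappears in the tail. For extrapolation with the causal Hill estimator, every graph that has a valid adjustment set has an optimal one, and a single d-separation decides whether one set dominates another. For discrete covariates and mediators, we derive the efficiency bound under all equality constraints of the graph and construct an estimator that attains it. We also give a necessary and sufficient graphical condition for the causal Hill estimator to be efficient.

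## 1 Introduction

An observational study of extreme outcomes usually has few informative observations and many candidate covariates. In the analysis of high wages by Deuber et al. (2024), for instance, the effective tail sample size is 85 and there are 19 covariates. Precision lost through a poor choice of covariates is hard to recover in such a study.

Let $D\in\{0,1\}$ be a treatment, let $Y(0),Y(1)$ be heavy-tailed potential outcomes with distribution functions $F_j$ and quantile functions $q_j$, and let $Y=Y(D)$. The extremal quantile treatment effect (QTE) is
$$\delta=q_1(1-p_n)-q_0(1-p_n),$$
where $p_n$ may be smaller than $1/n$. Building on Firpo (2007) and Zhang (2018), Deuber et al. (2024) estimate $\delta$ by extrapolating with a Hill estimator weighted by inverse propensity scores. They fix a set of covariates that removes confounding, as do later proposals (Li and Castro-Camilo, 2026; Yu et al., 2026). Many sets typically do so. To our knowledge, it has not been asked which is best for extremes, or whether the remaining variables can be put to use.

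For means, the corresponding question is well studied. If all variables of a causal graph are observed, one adjustment set minimizes the asymptotic variance under every distribution (Henckel et al., 2022; Rotnitzky and Smucler, 2020). The same papers show that this fails with hidden variables. Smucler et al. (2022) proved that an optimum still exists among the inclusion-minimal sets. Runge (2021) and the preprint arXiv:2612.33308 give graphical characterizations of global optimality. For the effect on the treated, the usual optimal set can lose its optimality even without hidden variables (Okubo, 2026).

We find that the extremal QTE behaves better than the mean.

1. One d-separation is necessary and sufficient for one valid set to dominate another (Theorem 1).
2. An optimal set exists whenever a valid set does, whichever variables are hidden. We identify all optimal sets (Theorem 2).
3. For discrete covariates and mediators, we obtain a local asymptotic minimax bound over all estimators, and a corrected causal Hill estimator that attains it (Theorem 3).
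4. We characterize the graphs in which the correction is never needed. The criterion can be checked in polynomial time (Theorem 4).

Our starting point is an observation that Zhang (2018) and Deuber et al. (2024) use to simplify their variances: the information gained by estimating the propensity score is negligible in the tail. For a mean, a covariate can help by predicting the outcome and hurt by dispersing the weights, and with hidden variables these two effects cannot always be separated. In the tail only the second remains.

Several ingredients are borrowed. Improving importance weights by conditioning is a standard Rao–Blackwell argument (e.g., Rowland et al., 2020). Our optimal set is the optimal minimal set of Smucler et al. (2022); what is new is that it beats all valid sets. Parity constructions for hidden variable graphs appear in Evans (2021). The lower bound follows the local asymptotic approach to tails of Falk (1995) and Drees (2001). It also uses the theory of nested Markov models (Evans, 2018; Evans and Richardson, 2019), in which Nabi et al. (2026) study efficiency for non-extreme targets.

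Section 2 introduces the setting. Section 3 treats the choice of adjustment set and Section 4 treats efficiency. Section 5 contains examples and Section 6 a discussion. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Causal Graphs and Adjustment Sets

Let $\mathcal G$ be a directed acyclic graph, some of whose vertices are hidden. In a *causal model on* $\mathcal G$, each variable is a function of its parents and an independent error, and $Y(j)$ results from setting $D=j$. The variables $D$ and $Y$ are observed, and $D$ is an ancestor of $Y$. Let $X$ be the set of observed non-descendants of $D$.

We write $\operatorname{an}(A)$ for the ancestors of $A$, including $A$, and $\perp_{\mathcal G}$ for d-separation. Recall that $A\perp_{\mathcal G}B\mid C$ if and only if $C$ separates $A$ from $B$ in the moral graph of $\operatorname{an}(A\cup B\cup C)$ (Lauritzen, 1996, Proposition 3.25).

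Let $\mathcal G_D$ be $\mathcal G$ without the edges out of $D$. A set $Z\subseteq X$ is *valid* if $D\perp_{\mathcal G_D}Y\mid Z$. In that case $Y(j)$ is independent of $D$ given $Z$ (Pearl, 2009).

**Assumption 1.** A valid set exists, and $P(D=1\mid\text{parents of }D)$ is bounded away from 0 and 1.

For $\Pi_Z=P(D=1\mid Z)$, put $w_{1,Z}=D/\Pi_Z$ and $w_{0,Z}=(1-D)/(1-\Pi_Z)$. If $Z$ is valid, then $w=w_{j,Z}$ is bounded and satisfies
$$E[wf(Y)]=E[f(Y(j))]\quad\text{for all bounded measurable } f. \tag{1}$$

### 2.2 Estimation of the Extremal QTE

We have $n$ independent observations. Let $\tau=k/n$, $u_j=q_j(1-\tau)$ and $d_n=\tau/p_n$.

**Assumption 2.**

i) $k\to\infty$, $\tau\to0$, $np_n=o(k)$ and $\log(np_n)=o(\sqrt k)$.

ii) $F_j$ is continuous. For some $\gamma_j>0$ and $\rho_j<0$, the function $U_j(t)=q_j(1-1/t)$ satisfies
$$\lim_{t\to\infty}\frac{U_j(tx)/U_j(t)-x^{\gamma_j}}{A_j(t)}=x^{\gamma_j}\frac{x^{\rho_j}-1}{\rho_j}\quad(x>0),\qquad \sqrt kA_j(n/k)\to\lambda_j\in\mathbb R.$$
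An exactly Pareto tail is also allowed, with $\lambda_j=0$.

iii) $q_1(1-t)/q_0(1-t)\to\kappa\in[0,\infty]$ as $t\to0$.

Given estimated weights $\hat w_{j,Z}$, let $\hat u_j$ be the weighted empirical $(1-\tau)$-quantile of the $Y_i$. The causal Hill estimator and the extremal QTE estimator of Deuber et al. (2024) are
$$\hat\gamma_j=\frac1k\sum_{i=1}^n\hat w_{j,Z,i}\log(Y_i/\hat u_j)1\{Y_i>\hat u_j\},\qquad \hat\delta_Z=\hat u_1d_n^{\hat\gamma_1}-\hat u_0d_n^{\hat\gamma_0}.$$
Put $c_1=\min\{1,\kappa\}$, $c_0=-\min\{1,1/\kappa\}$, and
$$\beta_n=\frac{\sqrt k}{\log(d_n)\max_jq_j(1-p_n)},\qquad \mu=\sum_j\frac{c_j\lambda_j}{1-\rho_j}.$$
With $\xi_j(y)=\{\log(y/u_j)-\gamma_j\}1\{y>u_j\}$, define
$$\sigma_n^2(Z)=\frac1\tau\sum_{j=0}^1c_j^2\,E\big[w_{j,Z}^2\,\xi_j(Y)^2\big]. \tag{2}$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, that $Z$ is valid, and that $\sup|\hat\Pi_Z-\Pi_Z|=o_p(k^{-1/2})$. Then $\sigma_n(Z)$ is bounded away from $0$ and $\infty$, and*
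$$\{\beta_n(\hat\delta_Z-\delta)-\mu\}/\sigma_n(Z)\xrightarrow{d}N(0,1).$$

Since $k=o(n)$, this covers every uniformly root-$n$ consistent propensity score estimator. The bias $\mu$ does not depend on $Z$, so adjustment sets are compared through (2).

**Remark 1.** The same variance applies to the sieve estimator of the propensity score, under the regularity conditions of Deuber et al. (2024). The limit of (2) is their $\tilde\sigma^2$, since by Potter's bounds $\log(y/u_j)$ may be replaced by $\gamma_j\log\{\tau/(1-F_j(y))\}$. They show that $\tilde\sigma^2$ is the asymptotic variance under their Assumption 6. By Jensen's inequality and truncation of the logarithm, that assumption holds for all $Z\subseteq X$ if
$$E\big[P(Y(j)>u_j\mid X)^2\big]=o(\tau),\qquad j=0,1. \tag{3}$$
Their variance estimator converges to $\tilde\sigma^2$ even without (3), so (2) always determines the length of their confidence interval.

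## 3 Optimal Adjustment for Extremal Quantile Treatment Effects

### 3.1 Comparison of Two Adjustment Sets

The first result needs no graph.

**Lemma 2.** *Let $Z\subseteq Z'$, with propensity scores bounded away from 0 and 1. Suppose that $Y(j)$ is independent of $D$ given $Z$, and also given $Z'$. Then for every measurable $f\ge0$,*
$$E[w_{j,Z'}^2f(Y)]=E[w_{j,Z}^2f(Y)]+E[(w_{j,Z'}-w_{j,Z})^2f(Y)].$$

So enlarging a valid set never reduces (2), even if the added covariates are strong predictors of the outcome. For sets that are not nested, we use the following relation.

**Definition 1.** For valid sets $Z,Z'$, write $Z\preceq Z'$ if
$$D\perp_{\mathcal G}Z\setminus Z'\ \big|\ Z'\cap\operatorname{an}(\{D\}\cup Z).$$

**Theorem 1.** *Let $Z$ and $Z'$ be valid.*

*i) If $Z\preceq Z'$, then in every causal model on $\mathcal G$ satisfying Assumption 1,*
$$E[w_{j,Z}^2f(Y)]\le E[w_{j,Z'}^2f(Y)]\quad\text{for } j=0,1\text{ and all } f\ge0.$$
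*In particular, $\sigma_n^2(Z)\le\sigma_n^2(Z')$ for all $n$ and $k$.*

*ii) Otherwise, for every $M$ there is a causal model on $\mathcal G$ satisfying Assumptions 1 and 2, with finite-valued covariates, in which $\sigma_n^2(Z)\ge M\sigma_n^2(Z')$ for all $n$.*

### 3.2 The Optimal Adjustment Set

Let $\mathcal M$ be the moral graph of $\operatorname{an}(\{D,Y\})$ in $\mathcal G_D$. Let $X_Y$ consist of the vertices of $X$ joined to $Y$ by a path in $\mathcal M$ that contains no other vertex of $X$. Let $O$ consist of the vertices of $X_Y$ joined to $D$ by a path in $\mathcal M$ that contains no other vertex of $X_Y$. Two graph searches thus find $O$.

Call a valid set $Z$ *optimal* if $Z\preceq Z'$ for every valid $Z'$. By Theorem 1, this means that $Z$ minimizes (2) in every causal model.

**Theorem 2.** *If a valid set exists, then $O$ is valid and optimal. A valid set $Z$ is optimal if and only if $O\subseteq Z$ and $D\perp_{\mathcal G}Z\setminus O\mid O$.*

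No condition is placed on the hidden variables or on the state spaces of the covariates. Because $f$ is arbitrary in Theorem 1, the set $O$ is also optimal for any other tail estimator whose variance has the form (2) with different functions $\xi_j$.

## 4 Efficient Estimation

We now allow estimators that use all observed variables, including mediators.

### 4.1 The Statistical Model

Let $V$ be the set of observed variables other than $Y$. The latent projection $\mathcal H$ is a graph on $V\cup\{Y\}$. It has $a\to a'$ if $\mathcal G$ has a directed path from $a$ to $a'$ whose interior is hidden. It has $a\leftrightarrow a'$ if some hidden vertex has such paths to both. In this section parents refer to $\mathcal H$, and
$$\operatorname{fa}(S)=S\cup\operatorname{pa}(S),\qquad \operatorname{st}(S)=S\setminus\operatorname{pa}(S).$$

**Assumption 3.**

i) $Y$ has no children in $\mathcal G$, and $D\in\operatorname{pa}(Y)$.

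ii) Each variable in $V$ takes finitely many values, at least two, and the joint probability function $\nu$ of $V$ is positive.

iii) For every value $v$ of $V$ with treatment coordinate $j$,
$$P(Y>y\mid V=v)/\{1-F_j(y)\}\to b(v)\in(0,\infty)\quad\text{as } y\to\infty.$$

We recall the nested Markov model, taking $Y$ to be binary for the moment. Fix a topological order with $Y$ last. Starting from a positive joint probability function $Q_{V\cup\{Y\}}$, generate kernels $Q_S$ by repeating two operations.

1. Sum out a vertex $a\in\operatorname{st}(S)$. This gives $Q_{S\setminus\{a\}}$.
2. Pass to a district $S'$ of $S$, that is, a bidirected-connected component. The kernel $Q_{S'}$ is the product, over $a\in S'$, of the conditional probabilities under $Q_S$ of $a$ given the earlier vertices of $S$.

The law is *nested Markov* if each kernel $Q_S$ so obtained depends only on the variables in $\operatorname{fa}(S)$. We use two published results.

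**(N1)** (Evans and Richardson, 2019.) The positive nested Markov laws are in smooth bijection with an open subset of a Euclidean space. The coordinates are conditional probabilities computed from the kernels $Q_S$ with $S$ bidirected-connected. As $Y$ is childless, those with $Y\notin S$ are the corresponding coordinates of the law of $V$.

**(N2)** (Evans, 2016, 2018.) Every positive observed law of a causal model on $\mathcal G$ is nested Markov. A polynomial in the cell probabilities that vanishes for all causal models on $\mathcal G$, with unrestricted hidden state spaces, vanishes at all positive nested Markov laws.

Let $\mathcal P$ be the set of $V$-margins of positive nested Markov laws.

**Lemma 3.** *For $\nu\in\mathcal P$ there is a linear space $\mathcal L_\nu$ of functions of $V$ with the following properties.*

*i) A positive law with margin $\nu$ is nested Markov if and only if $P(Y=1\mid V)\in\mathcal L_\nu$.*

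*ii) $\mathcal L_\nu$ contains the constants and is closed under multiplication by functions of $\operatorname{pa}(Y)$.*

*iii) $\mathcal L_\nu$ is the null space of a matrix whose entries are rational in $\nu$. Its dimension is constant on $\mathcal P$, and the orthogonal projection onto it is locally Lipschitz on $\mathcal P$.*

For real $Y$, let $\mathcal N$ be the set of laws with $\nu\in\mathcal P$ and $P(Y\in B\mid V)\in\mathcal L_\nu$ for all Borel sets $B$. This model keeps the equality constraints of the graph and omits its inequality constraints. It contains every causal model with positive $\nu$: apply (N2) to a binary outcome with success probability $1/4+1\{Y\in B\}/2$. On $\mathcal N$ we define $F_j(y)=E[w_{j,O}1\{Y\le y\}]$.

### 4.2 The Efficiency Bound and an Efficient Estimator

Let $\mathcal L_\nu^\perp$ be the orthogonal complement in $L^2(\nu)$. Every $w\in w_{j,O}+\mathcal L_\nu^\perp$ satisfies (1). Define
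$$w_j^*=\operatorname*{argmin}_{w\in w_{j,O}+\mathcal L_\nu^\perp}E[w^2b],\qquad \sigma_*^2=\sum_jc_j^2\gamma_j^2E[w_j^{*2}b]. \tag{4}$$
By the normal equations, $w_j^*$ is the unique element of this affine space with
$$w_j^*b\in\mathcal L_\nu. \tag{5}$$
It vanishes outside $\{D=j\}$, because multiplication by $1\{D=j\}$ preserves $\mathcal L_\nu$ and $\mathcal L_\nu^\perp$. For comparison, Assumption 3 iii) and regular variation give
$$\tau^{-1}E[\xi_j(Y)^2\mid V]\to\gamma_j^2b\quad\text{on }\{D=j\}, \tag{6}$$
so that $\sigma_n^2(O)\to\sigma^2(O):=\sum_jc_j^2\gamma_j^2E[w_{j,O}^2b]$.

Let $\hat\nu\in\mathcal P$ be root-$n$ consistent, for example a point of $\mathcal P$ whose distance to the empirical law is within $1/n$ of the infimum. Use it to compute $\hat w_{j,O}$, and from these weights $\hat u_j$ and $\hat\gamma_j$. For $v$ in arm $j$, put
$$\hat b(v)=\#\{i:V_i=v,\ Y_i>\hat u_j\}\big/\{k\hat\nu(v)\}.$$
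Let $\hat w_j^*$ solve (4) at $(\hat\nu,\hat b)$. We propose
$$\hat\gamma_j^*=\hat\gamma_j+\frac1k\sum_{i=1}^n(\hat w_j^*-\hat w_{j,O})(V_i)\{\log(Y_i/\hat u_j)-\hat\gamma_j\}1\{Y_i>\hat u_j\} \tag{7}$$
and $\hat\delta^*=\hat u_1d_n^{\hat\gamma_1^*}-\hat u_0d_n^{\hat\gamma_0^*}$.

As usual for tail estimation, efficiency is relative to the level $\tau$ beyond which the Pareto form is trusted. Let $\mathcal N_n\subset\mathcal N$ consist of the laws for which each $F_j$ is exactly Pareto above its $(1-\tau)$-quantile.

**Theorem 3.** *Let $P$ be a causal model satisfying Assumptions 1–3.*

*i) $\beta_n(\hat\delta^*-\delta)\xrightarrow{d}N(\mu,\sigma_*^2)$, and the plug-in estimator of $\sigma_*^2$ is consistent.*

*ii) Suppose also that, for $v$ in arm $j$, $P(Y>y\mid V=v)$ is proportional to $y^{-1/\gamma_j}$ for large $y$. Then there are laws $P_{n,h}\in\mathcal N_n$, for $h\in\mathbb R^2$ and large $n$, with $P_{n,0}=P$ and extremal QTEs $\delta_{n,h}$, such that*
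$$\sup_{I\subset\mathbb R^2\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}E_{n,h}\,\ell\big(\beta_n|T_n-\delta_{n,h}|\big)\ \ge\ E\,\ell\big(|N(0,\sigma_*^2)|\big)$$
*for all estimators $T_n$ and all bounded, continuous, nondecreasing $\ell\ge0$. Equality holds for $T_n=\hat\delta^*$.*

**Remark 2.** In the unconstrained model of Deuber et al. (2024), we have $w_j^*=w_{j,X}$, and the proof of the lower bound applies unchanged to continuous $X$. Their estimator is therefore efficient in that model, in the sense of ii), whenever their limit theorem applies.

### 4.3 When Is the Causal Hill Estimator Efficient?

**Definition 2.** A *cluster* is a set $S\ni Y$ that is connected by the bidirected edges within it. A set $A\subseteq V$ is *linked* if some cluster $S$, called a witness, satisfies
$$\operatorname{st}(S)\subseteq A\cup\{Y\}\subseteq\operatorname{fa}(S).$$
A vertex $W\in V$ is *tied* if $\{W\}$ is linked and, for every $a\in V$ such that $\{a,W\}$ is linked, $\{a\}$ is linked too.

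The sets $A\cup\{Y\}$ with $A$ linked are the parameterizing sets of Evans (2018) that contain $Y$. To test whether $A$ is linked, start from $S=V\cup\{Y\}$. Repeatedly delete the vertices of $\operatorname{st}(S)\setminus(A\cup\{Y\})$ and pass to the district of $Y$. When this stops, check whether $A\subseteq\operatorname{fa}(S)$. Being tied can thus be decided in polynomial time.

**Theorem 4.** *Suppose that $\mathcal G$ has a valid set and satisfies Assumption 3 i).*

*i) If every vertex of $O$ is tied, then $\sigma^2(O)=\sigma_*^2$ in every causal model satisfying Assumptions 1–3.*

*ii) Otherwise there is such a model, with exactly Pareto conditional tails, in which $\sigma_*^2<\sigma^2(O)$. In this model no adjustment set is efficient.*

Parents of $Y$ are always tied. If $Y$ has no bidirected edge, they are the only tied vertices, and the criterion becomes $O\subseteq\operatorname{pa}(Y)$.

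## 5 Examples

**Example 1 (means and extremes disagree).** Consider
$$D\leftarrow X_1\to X_2\leftarrow U\to Y,\qquad D\to Y,$$
with $U$ hidden. This is a standard graph without an optimal set for the mean. The valid sets are $\emptyset$, $\{X_1\}$ and $\{X_1,X_2\}$, and $O=\emptyset$.

Let $X_1$ and $U$ be fair bits, and let $X_2$ be their sum modulo 2. Let the propensity score be $\pi$ or $1-\pi$ according to $X_1$. Let $Y(j)=mU+\varepsilon$, where $\varepsilon$ is Pareto with finite variance.

For the average treatment effect, the nonparametric variance is $4\operatorname{Var}\varepsilon+m^2$ with $\emptyset$, and $\operatorname{Var}\varepsilon/\{\pi(1-\pi)\}$ with $\{X_1,X_2\}$. For the extremal QTE,
$$\frac{\sigma_n^2(\{X_1,X_2\})}{\sigma_n^2(\emptyset)}=\frac1{4\pi(1-\pi)}.$$
Under one distribution, the larger set can thus be arbitrarily better for the mean and arbitrarily worse for extremes.

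The same graph shows the role of (3). Let $U$ be Pareto with extreme value index $\gamma$, let $X_2=U$ and $Y(j)=(1+j)U$, and let $D$ be a fair coin. The covariates now reveal which outcomes are extreme, and (3) fails. The variance formula of Deuber et al. (2024) that includes the information gain gives $\gamma^2/4$ for $\{X_1,X_2\}$ and $5\gamma^2/2$ for the other two sets. Without (3), that formula therefore has no optimal set.

**Example 2 (a variable that is useless for adjustment but informative).** Let $\mathcal H$ be
$$X_1\to X_2\to D\to Y,\qquad X_2\leftrightarrow Y.$$
Here $O=\{X_2\}$. The set $\{X_1,X_2\}$ is linked and $\{X_1\}$ is not, so $X_2$ is not tied.

The space $\mathcal L_\nu$ consists of the functions $g$ for which $\sum_{x_2}\nu(x_2\mid x_1)g(x_1,x_2,d)$ does not depend on $x_1$. With $m_j=E[w_{j,O}^2b\mid X_1]$, condition (5) gives
$$w_j^*=\frac{w_{j,O}}{m_jE[1/m_j]},\qquad E[w_j^{*2}b]=\frac1{E[1/m_j]},\qquad E[w_{j,O}^2b]=E[m_j].$$
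The correction replaces an arithmetic mean by a harmonic mean. The gain is unbounded, as one sees by taking $b=1$, $X_2$ nearly equal to $X_1$, and propensity scores near 0 and 1. If the edge $X_1\to Y$ is added, then $X_2$ becomes tied without being a parent of $Y$, and the causal Hill estimator is efficient.

## 6 Discussion

For extrapolation with the causal Hill estimator, the graph alone determines the best adjustment set. It also determines whether any other use of the observed variables can improve on adjustment.

Theorems 1 and 2 hold for arbitrary covariates. Theorems 3 and 4 require finite-valued covariates and mediators, and equivalent tails within each treatment arm. The lower bound is for the nested Markov model, and we do not claim it for the smaller model that also imposes the inequality constraints of hidden variables. We have not studied finite-sample performance. When covariates predict the extremes so well that (3) fails, Example 1 shows that the trade-off known from means can return.

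## References

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. *J. Amer. Statist. Assoc.* 119. arXiv:2110.06627.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scand. J. Statist.* 43.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. *UAI*.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25.

Falk, M. (1995). LAN of extreme order statistics. *Ann. Inst. Statist. Math.* 47.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75.

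Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J. R. Stat. Soc. B* 84.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222.

Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* 21.

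Rowland, M. et al. (2020). Conditional importance sampling for off-policy learning. *AISTATS*.

Runge, J. (2021). Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. *NeurIPS*.

Smucler, E., Sapienza, F. and Rotnitzky, A. (2022). Efficient adjustment sets in causal graphical models with hidden variables. *Biometrika* 109.

*Uniformly optimal nonparametric adjustment: a complete graphical characterization* (2026). arXiv:2612.33308.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yu, X. et al. (2026). A location-invariant estimator of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2609.04018.

Zhang, Y. (2018). Extremal quantile treatment effects. *Ann. Statist.* 46.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Fix $j$ and drop it from the notation. For a bounded weight $w\ge0$ satisfying (1), put
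$$N_w(s)=\frac1k\sum_iw_i1\{Y_i>ue^s\}.$$
The second-order condition for $1-F$ holds locally uniformly, with a limit that vanishes at $x=1$ (de Haan and Ferreira, 2006, Theorem 2.3.9). Hence $EN_w(s)=1-s/\gamma+o(k^{-1/2})$ for $|s|\le M/\sqrt k$. For these $s$, the variance of $N_w(s)-N_w(0)$ is $O(k^{-3/2})$. Since $N_w$ is monotone, Chebyshev's inequality on a finite grid gives
$$\sup_{|s|\le M/\sqrt k}|N_w(s)-N_w(0)+s/\gamma|=o_p(k^{-1/2}),\qquad N_w(0)=1+O_p(k^{-1/2}). \tag{8}$$

Take $w=w_{j,Z}$ and $\hat s=\log(\hat u/u)$. By assumption, $N_{\hat w}=\{1+o_p(k^{-1/2})\}N_w$ uniformly. The definition of the weighted quantile and the absence of ties give
$$N_{\hat w}(\hat s)=n^{-1}\sum_i\hat w_i+O_p(1/k)=1+o_p(k^{-1/2}).$$
By (8) and monotonicity, $\hat s=\gamma\{N_w(0)-1\}+o_p(k^{-1/2})$. Therefore
$$\begin{aligned}\hat\gamma=\int_{\hat s}^\infty N_{\hat w}(s)\,ds&=\int_0^\infty N_w(s)\,ds-\hat s+o_p(k^{-1/2})\\&=\gamma+\frac1k\sum_iw_i\xi(Y_i)+o_p(k^{-1/2}).\end{aligned} \tag{9}$$

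By (1) and the uniform second-order bounds,
$$\frac{\sqrt k}{\tau}E[w\xi(Y)]=\sqrt k\int_1^\infty\Big\{\log\frac{U(x/\tau)}{U(1/\tau)}-\gamma\log x\Big\}\frac{dx}{x^2}\to\frac\lambda{1-\rho}.$$
Potter's bounds give $E[w\xi^2]/\tau\to\gamma^2$ and $E[w\xi^4]=O(\tau)$. As $w$ is bounded and at least 1 on $\{D=j\}$, the claim about $\sigma_n(Z)$ follows. The weights of the two arms have disjoint supports. Lyapunov's theorem thus applies to $\sum_jc_j\sqrt k(\hat\gamma_j-\gamma_j)$, with mean $\mu$ and variance $\sigma_n^2(Z)$.

Finally, $\rho_j<0$ implies $u_jd_n^{\gamma_j}/q_j(1-p_n)=1+O(k^{-1/2})$ (de Haan and Ferreira, 2006, proof of Theorem 4.3.8). We also have $\hat u_j/u_j=1+O_p(k^{-1/2})$, $d_n\to\infty$ and $\log d_n=o(\sqrt k)$. Expanding $d_n^{\hat\gamma_j-\gamma_j}$ gives
$$\beta_n(\hat\delta_Z-\delta)=\sum_jc_j\sqrt k(\hat\gamma_j-\gamma_j)+o_p(1), \tag{10}$$
which completes the proof. ∎

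### A.2 Proof of Lemma 2

For bounded $g$, both $E[w_{j,Z'}g(Z,Y)]$ and $E[w_{j,Z}g(Z,Y)]$ equal $E[g(Z,Y(j))]$. Both weights vanish outside $\{D=j\}$, so $E[w_{j,Z'}\mid Z,D,Y]=w_{j,Z}$. Expanding the square conditionally on $(Z,D,Y)$ proves the claim. ∎

### A.3 Proof of Theorem 1

We first construct a model in which one set of variables can decode the treatment while another learns nothing about it.

**Lemma 4.** *Let $A,B\subseteq X$. Suppose that $B\cap\operatorname{an}(\{D\}\cup A)$ does not d-separate $D$ from $A\setminus B$. Then there are causal models $P_\theta$, $0\le\theta<1$, with the following properties.*

*i) $Y$ is standard Pareto and independent of the other variables. The variables other than $D$ and $Y$ take values in $\{\pm1\}^m$, for some $m\ge2$.*

*ii) The joint law of the variables other than $Y$ is positive, continuous in $\theta$, and uniform at $\theta=0$. Given its parents, $D=1$ with probability $(1\pm\theta)/2$.*

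*iii) $\Pi_B=1/2$.*

*iv) $\Pi_A=(1+\theta^r\chi)/2$, where $r\ge1$ and $\chi$ is a product of distinct coordinates of variables in $A$. This product involves a variable of $A\setminus B$, and neither $r$ nor $\chi$ depends on $\theta$.*

*Proof.* In the moral graph of $\operatorname{an}(\{D\}\cup A)$, take a shortest path $D=x_0,x_1,\dots,x_l\in A\setminus B$ that avoids $B$. It has no chords, and only $x_l$ lies in $A$. The ancestral set contains no child of $D$, so $x_1\to D$.

Call a step $x_{i-1}x_i$ a *marriage* if it is not an edge of $\mathcal G$. For each marriage choose a common child $z_i$ in the ancestral set. Since the path has no chords, $z_i$ is not on it, and it contains no pattern $x_{i-1}\to x_i\leftarrow x_{i+1}$. If there are $g$ marriages, they cut the path into $g+1$ segments. Each segment has a unique source from which its arrows point away, and $D$ is not a source.

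Define the model as follows.

- Each $x_i$ with $i\ge1$ holds a sign $\varepsilon_i$. At a source this is a fair coin. Elsewhere it is a copy of the sign of the parent on the path.
- For each marriage, $z_i$ computes the *message* $\varepsilon_{i-1}\varepsilon_i$. The message is copied along a directed path until it first reaches $A\cup\{D\}$, where it is delivered. Vertices other than $D$ use a separate coordinate for each sign or message that they hold.
- The sign $2D-1$ is the product of $\varepsilon_1$ and the messages delivered to $D$.
- Each copy or product, including $2D-1$, is multiplied by an independent noise sign with mean $\theta$. Unused coordinates are independent fair signs, and $Y$ is an independent standard Pareto variable.

Properties i) and ii) are immediate. Reversing all source coins preserves the law, reverses every $\varepsilon_i$, and changes no message. It therefore reverses $2D-1$ and leaves the variables in $B$ unchanged, which proves iii).

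Given the noise, the $g$ delivered messages and $\varepsilon_l$ are, up to fixed signs, the products of consecutive source coins and the last coin. This is a bijective function of the coins. These $g+1$ signs are thus uniform and independent of the noise. The variables in $A$ hold only some of these signs and unused coordinates, so they too are independent of the noise.

Let $\chi$ be the product of $\varepsilon_l$ and the messages delivered to $A$. In $(2D-1)\chi$ all coins cancel. What remains is a product of $r\ge1$ distinct noise signs, including that of $D$. Hence $E[2D-1\mid A]=\theta^r\chi$, which is iv). ∎

*Proof of Theorem 1.* i) Put $T=Z'\cap\operatorname{an}(\{D\}\cup Z)$. Adding $T$ to $Z$ does not change the ancestral set of $\{D,Y\}\cup Z$ in $\mathcal G_D$. By the moral graph criterion, $Z\cup T$ is valid.

The relation $Z\preceq Z'$ gives $\Pi_{Z\cup T}=\Pi_T$. Consequently $P(D=1\mid Z\cup T,Y(j))=\Pi_T$, so $Y(j)$ is independent of $D$ given $T$. Applying Lemma 2 to $Z\subseteq Z\cup T$ and to $T\subseteq Z'$ yields
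$$E[w_{j,Z'}^2f(Y)]=E[w_{j,Z}^2f(Y)]+E\big[\{(w_{j,Z'}-w_{j,T})^2+(w_{j,T}-w_{j,Z})^2\}f(Y)\big]. \tag{11}$$

ii) Apply Lemma 4 with $A=Z$ and $B=Z'$. Then $E[w_{j,Z'}^2]=2$ and $E[w_{j,Z}^2]=2/(1-\theta^{2r})$. Since $Y$ is independent of the weights, $\sigma_n^2(Z)/\sigma_n^2(Z')=1/(1-\theta^{2r})$. This tends to infinity as $\theta\to1$. ∎

### A.4 Proof of Theorem 2

Every valid $Z$ separates $D$ from $Y$ in $\mathcal M$, because $\mathcal M$ is a subgraph of the moral graph used to test $Z$. So every path from $D$ to $Y$ in $\mathcal M$ meets $X$. Its last vertex in $X$ belongs to $X_Y$, and its first vertex in $X_Y$ belongs to $O$. Thus $O$ separates $D$ from $Y$ in $\mathcal M$. Since $O\subseteq\operatorname{an}(\{D,Y\})$, it is valid.

Let $Z$ be valid and suppose that $O\not\preceq Z$. The moral graph of $\operatorname{an}(\{D\}\cup O)$, which is a subgraph of $\mathcal M$, then has a path from $D$ to some $W\in O\setminus Z$ that avoids $Z$. Since $W\in X_Y$, this path can be continued to $Y$ while avoiding $Z$. This is a contradiction, so $O$ is optimal.

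Next, let $W\in O$. The two paths in the definition of $O$ join $D$ to $Y$ while avoiding $O\setminus\{W\}$, so this set is not valid. The contraction property of d-separation in $\mathcal G_D$ therefore gives
$$D\not\perp_{\mathcal G}W\mid O\setminus\{W\}\qquad\text{for all }W\in O. \tag{12}$$

If $O\subseteq Z$ and $D\perp_{\mathcal G}Z\setminus O\mid O$, the two sets have equal weights, and $Z$ is optimal by Theorem 1.

Conversely, let $Z$ be optimal. Then $E[w_{j,Z}^2]=E[w_{j,O}^2]$, and (11) with $f=1$ shows that $\Pi_Z=\Pi_O$ in every model satisfying Assumption 1. By (12), Lemma 4 applies with $A=O$ and $B=O\setminus\{W\}$. It gives a positive law under which $\Pi_O$ depends on $W$, which forces $W\in Z$. Thus $O\subseteq Z$, and $D$ is independent of $Z\setminus O$ given $O$ in every such model. Completeness of d-separation for positive discrete laws (Meek, 1995) finishes the proof. ∎

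### A.5 Proof of Lemma 3

We claim that kernels with $Y\notin S$ are determined by $\nu$, while those with $Y\in S$ have the form $Q_S=L_S\{P(Y=y\mid V)\}$. Here $L_S$ is a linear operator, depending on the sequence of operations, with coefficients rational in $\nu$. Moreover, $L_S$ commutes with multiplication by functions of $\operatorname{pa}(Y)$.

Initially $L_Sg=\nu g$. A vertex that is summed out while $Y$ remains is not a parent of $Y$, so this operation preserves the claim. Passing to the district of $Y$ divides $Q_S$ by conditional probabilities of vertices that precede $Y$. These are positive rational functions of $\sum_yQ_S=L_S1$, hence of $\nu$. Summing out $Y$, or passing to another district, gives a function of $L_S1$. The claim follows by induction.

Define
$$\mathcal L_\nu=\{g:\ L_Sg\text{ depends only on }\operatorname{fa}(S)\text{, for every such operator }L_S\}. \tag{13}$$
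Some nested Markov law has margin $\nu$. The conditions on kernels with $Y\notin S$ therefore hold, and summing over $y$ shows that $1\in\mathcal L_\nu$. This proves i). Part ii) follows from the commutation property and $\operatorname{pa}(Y)\subseteq\operatorname{fa}(S)$.

By i), the positive nested Markov laws with margin $\nu$ correspond to a nonempty open subset of $\mathcal L_\nu$. By (N1), they also correspond to an open subset of the space of coordinates with $Y\in S$. The number of these coordinates does not depend on $\nu$, so the dimension is constant. The matrix describing (13) is thus smooth in $\nu$ and has constant rank on $\mathcal P$. The projection onto its null space is therefore locally Lipschitz. ∎

### A.6 Proof of Theorem 3

*Part i).* Fix $j$ and drop it from the notation. Since $\hat u/u\to1$ in probability, monotonicity and Chebyshev's inequality give $\hat b\to b$ in probability. By Lemma 3, $\hat w^*\to w^*$ in probability, and
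$$\hat w^*-\hat w_O=\bar e+O_p(n^{-1/2}),$$
where $\bar e\in\mathcal L_\nu^\perp$ is random and both terms vanish outside $\{D=j\}$. The second term contributes $O_p(n^{-1/2})=o_p(k^{-1/2})$ to (7), because $1\{D=j\}\le\hat w_O$ and both $\hat\gamma$ and $N_{\hat w_O}(\hat s)$ are $O_p(1)$.

Let $e\in\mathcal L_\nu^\perp$ be fixed and vanish outside $\{D=j\}$. For small $\epsilon>0$, the weight $w_O+\epsilon e$ is nonnegative and satisfies (1). Apply (8) to this weight and to $w_O$, and subtract. Uniformly in $|s|\le M/\sqrt k$, this gives
$$N_e(s)=N_e(0)+o_p(k^{-1/2})=O_p(k^{-1/2}).$$
The correction in (7), computed with $e$, is therefore
$$\int_{\hat s}^\infty N_e(s)\,ds-\hat\gamma N_e(\hat s)=\frac1k\sum_ie(V_i)\xi(Y_i)+o_p(k^{-1/2}).$$
The first term on the right has mean zero and is $O_p(k^{-1/2})$. Expanding $\bar e$ in a fixed basis and using (9), we get
$$\sqrt k(\hat\gamma_j^*-\gamma_j)=\Delta_j+o_p(1),\qquad \Delta_j=k^{-1/2}\sum_iw_j^*(V_i)\xi_j(Y_i). \tag{14}$$
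By (1), (6) and Lyapunov's theorem, the $\Delta_j$ are asymptotically independent and normal, with means $\lambda_j/(1-\rho_j)$ and variances $\omega_j^2=\gamma_j^2E[w_j^{*2}b]$.

The argument for (10) now gives the limit law. It also shows that the ratio of the extrapolated quantiles converges to $\kappa$, so every ingredient of $\sigma_*^2$ is estimated consistently.

*Part ii).* For large $n$ and $v$ in arm $j$, we have $P(Y>u_je^s\mid v)=\tau b(v)R_0(s)$ for $s\ge0$, where
$$R_h(s)=\exp\{-s/(\gamma_j+h_j/\sqrt k)\}.$$
Put $a=w_j^*/E[w_j^{*2}b]$ and $m=k^{1/4}$. Under $P_{n,h}$, keep the law of $V$ and the conditional law below $u_j$ unchanged, and set
$$P_{n,h}(Y>u_je^s\mid v)=\tau b(v)\,\big[R_0+a(v)(R_h-R_0)\big](s\wedge m)\;R_h\big((s-m)_+\big),\qquad s\ge0. \tag{15}$$
On $0<s<m$, the density ratio with respect to $P$ is $1+\zeta$, where
$$\zeta=a(v)\Big\{\frac{R_h'(s)}{R_0'(s)}-1\Big\}=\frac{a(v)h_j(s-\gamma_j)}{\gamma_j^2\sqrt k}+O\Big(\frac{1+s^2}k\Big)=O(k^{-1/4}). \tag{16}$$
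The square bracket in (15) equals 1 at $s=0$ and $R_0(m)\{1+o(1)\}$ at $s=m$. Hence (15) defines a probability law for large $n$.

We check that $P_{n,h}\in\mathcal N_n$. The function $P_{n,h}(Y\in B\mid V)$ is a linear combination of
$$1\{D=j\}P(Y\in B,\,Y\le u_j\mid V),\qquad 1\{D=j\}b,\qquad w_j^*b\qquad(j=0,1).$$
All of these lie in $\mathcal L_\nu$, by Lemma 3 ii) and (5). Next, (1) gives $E[w_{j,O}b]=1$. Since $w_j^*-w_{j,O}$ is orthogonal to $w_j^*b$, we also have $E[w_{j,O}ab]=1$. Weighting (15) by $w_{j,O}$ therefore gives
$$1-F_{j,n,h}(u_je^s)=\tau R_h(s)\qquad\text{for all }s\ge0.$$
So $P_{n,h}\in\mathcal N_n$. Its extreme quantiles are $q_j(1-p_n)d_n^{h_j/\sqrt k}$, and thus
$$\beta_n(\delta_{n,h}-\delta)\to c_0h_0+c_1h_1. \tag{17}$$

It remains to expand the likelihood. Under either law, the probability that some observation has $s\ge m$ is $O(\sum_jke^{-m/\gamma_j})\to0$. Set $\zeta$ and its leading term in (16) to zero outside $0<s<m$. Both have mean $o(1/n)$ under $P$, since their untruncated versions integrate to zero in $s$. Their difference has second moment $O(\tau/k^2)$. Consequently
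$$\sum_i\zeta_i=\sum_j\frac{h_j\Delta_j}{\omega_j^2}+o_p(1),\qquad \sum_i\zeta_i^2=\sum_j\frac{h_j^2}{\omega_j^2}+o_p(1).$$
As $\max_i|\zeta_i|\to0$, the log-likelihood ratio is
$$\sum_j(h_j\Delta_j-h_j^2/2)/\omega_j^2+o_p(1).$$
The experiment is locally asymptotically normal with information matrix $\operatorname{diag}(\omega_j^{-2})$. By (17) and the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Section 3.11), the bound holds with variance $\sum_jc_j^2\omega_j^2=\sigma_*^2$.

By (14), (17) and Le Cam's third lemma, $\beta_n(\hat\delta^*-\delta_{n,h})$ converges to $N(0,\sigma_*^2)$ under every $P_{n,h}$. This gives equality. ∎

### A.7 Proof of Theorem 4

Let $\mathcal A$ be the family of linked sets. It contains $\emptyset$. It is closed under unions, since the union of two witnesses is a witness. We need two lemmas.

**Lemma 5.** *A vertex $W$ is tied if and only if*
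$$A\in\mathcal A\iff A\cup\{W\}\in\mathcal A\qquad\text{for all }A\subseteq V. \tag{18}$$

*Proof.* Taking $A=\emptyset$ and $A=\{a\}$ in (18) shows that $W$ is tied. Conversely, let $W$ be tied. The forward implication in (18) follows from closure under unions.

For $a\in V$, let $S_a$ be the largest cluster with $\operatorname{st}(S_a)\subseteq\{a,Y\}$. Then $\{a\}$ is linked if and only if $a\in\operatorname{fa}(S_a)$. Put $R=S_W$. Let $K$ be the set of vertices of $V$ that lie in $\operatorname{fa}(R)$ or have a bidirected edge to $R$. For $a\in K$, either $R$ or $R\cup\{a\}$ is a witness for $\{a,W\}$. Hence $\{a\}$ is linked. For $a\in K\setminus R$ we have two further facts.

(a) *If $a$ has a bidirected edge to $R$, then $a\in S_a$.* Otherwise $\operatorname{st}(S_a)=\{Y\}$, so $S_a\subseteq R$ and $a\in\operatorname{pa}(R)$. The cluster $R\cup\{a\}$ would contradict the maximality of $R$.

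(b) *If $a\in\operatorname{pa}(R)$, then $a\in\operatorname{pa}(S_a)$.* Otherwise $a\in S_a$, and the cluster $R\cup S_a$ would contradict the maximality of $R$.

Now let $S$ be a witness for $A\cup\{W\}$. We may assume that $S\supseteq R$. Put
$$S'=\{Y\}\cup(S\setminus R)\cup\bigcup_{a\in K\cap(S\setminus R)}S_a.$$
Every bidirected component of $S\setminus R$ contains a vertex with a bidirected edge to $R$. So $S'$ is a cluster, by (a).

Any vertex of $\operatorname{st}(S')$ other than $Y$ lies in $S\setminus R$. Let $a\in S\setminus R$ with $a\notin A$. Then $a$ has a child in $S$; for $a=W$ this holds because $W\in\operatorname{fa}(R)$. If that child is outside $R$, it is in $S'$. If it is in $R$, then $a$ has a child in $S_a\subseteq S'$, by (b).

Hence $\operatorname{st}(S')\subseteq A\cup\{Y\}$, and $A\cap\operatorname{fa}(S')$ is linked. The other vertices of $A$ lie in $\operatorname{fa}(R)$, so each is a linked singleton. Taking the union gives $A\in\mathcal A$. ∎

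Let $\Lambda_A$ be the space of functions of the variables in $A$ whose sum over each of these variables is zero. The space of all functions of $V$ is $\bigoplus_{A\subseteq V}\Lambda_A$. The next lemma is a conditional version of the local description of the nested model in Evans (2018), and we prove it directly.

**Lemma 6.** *For the uniform law $\nu_0$, we have $\mathcal L_{\nu_0}=\bigoplus_{A\in\mathcal A}\Lambda_A$.*

*Proof.* At $\nu_0$, each $L_S$ is a positive multiple of the average over the summed-out vertices. It annihilates $\Lambda_A$ if a vertex of $A$ has been summed out, and acts on it as a nonzero scalar otherwise. So $\mathcal L_{\nu_0}$ is the sum of those $\Lambda_A$ for which $A\subseteq\operatorname{fa}(S)$ whenever $S\ni Y$ is reached without summing out a vertex of $A$.

Such operations never remove a vertex of a witness for $A$, so linked sets have this property. Conversely, applying them for as long as possible ends in a cluster with $\operatorname{st}(S)\subseteq A\cup\{Y\}$. If $A$ has the property, this cluster is a witness. ∎

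*Proof of Theorem 4.* i) Let $W\in O$. Use a superscript $+$ for the graph obtained from $\mathcal H$ by adding $W\to Y$. Every sequence of operations allowed in $\mathcal H^+$ is allowed in $\mathcal H$, and the sets $\operatorname{fa}(S)$ can only grow. Hence $\mathcal P\subseteq\mathcal P^+$ and $\mathcal L_\nu\subseteq\mathcal L_\nu^+$.

For a cluster $S$, the new edge removes $W$ from $\operatorname{st}(S)$ and adds it to $\operatorname{fa}(S)$. So if $A\in\mathcal A^+$, then $A\cup\{W\}$ or $A\setminus\{W\}$ is in $\mathcal A$. Lemma 5 gives $\mathcal A^+=\mathcal A$. By Lemma 6 and Lemma 3 iii), the spaces $\mathcal L_\nu$ and $\mathcal L_\nu^+$ have the same dimension for every $\nu\in\mathcal P$. They are therefore equal.

By Lemma 3 ii) for $\mathcal H^+$, the space $\mathcal L_\nu$ is closed under multiplication by functions of $W$. This holds for every $W\in O$ and for $D$, and hence for all functions of $(D,O)$. Assumption 3 iii) expresses $1\{D=j\}b$ as a limit of elements of $\mathcal L_\nu$. Thus $w_{j,O}b\in\mathcal L_\nu$, and (5) gives $w_j^*=w_{j,O}$.

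ii) Let $W\in O$ not be tied. By (12), Lemma 4 applies with $A=O$ and $B=O\setminus\{W\}$. Let $\nu_\theta$ be the resulting law of $V$. Then
$$w_{1,O}=\frac{2D(1-\theta^r\chi)}{1-\theta^{2r}},\qquad w_{0,O}=\frac{2(1-D)(1+\theta^r\chi)}{1-\theta^{2r}}.$$
Suppose that multiplication by both weights preserves $\mathcal L_{\nu_\theta}$ for all $\theta\in(0,1)$. Multiplication by $D$ does so too, and therefore so does multiplication by $\chi$. Letting $\theta\to0$ and using Lemma 3 iii), we get $\chi\mathcal L_{\nu_0}\subseteq\mathcal L_{\nu_0}$.

Regard $2D-1$ as the single coordinate of $D$. A product of distinct coordinates lies in $\Lambda_A$, where $A$ is the set of variables that it involves. Let $C\ni W$ be this set for $\chi$. For any $A\subseteq V$ there is a product $\chi'\in\Lambda_A$ with $\chi\chi'\in\Lambda_{A\cup C}$. Indeed, each variable in $A\cap C$ has at least two coordinates, so we can choose on it a nonempty product different from the one used by $\chi$.

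Since $\chi^2=1$, Lemma 6 shows that $A\in\mathcal A$ if and only if $A\cup C\in\mathcal A$. Applying this to $A$ and to $A\cup\{W\}$ gives (18). By Lemma 5, $W$ is tied, a contradiction.

The elements of $\mathcal L_\nu$ with values in $(0,1)$ span it. There are thus an arm $j$ and a positive nested Markov law with binary $Y$ for which
$$w_{j,O}\,P(Y=1\mid V)\notin\mathcal L_\nu. \tag{19}$$
After clearing positive denominators in (13), condition (19) says that one of finitely many polynomials in the cell probabilities is nonzero. By (N2), that polynomial is nonzero for some causal model on $\mathcal G$. It remains nonzero if the structural equation of each observed variable is replaced, with small probability, by a uniform draw. The resulting model is positive and satisfies Assumption 1 and (19).

Finally, replace the outcome 1 by an independent standard Pareto variable, and the outcome 0 by an independent uniform variable on $(0,1)$. Assumptions 1–3 hold with exactly Pareto conditional tails and $0<\kappa<\infty$. Within each arm, $b$ is a positive multiple of the former $P(Y=1\mid V)$. By (19) and (5), $w_{j,O}\ne w_j^*$. The objective in (4) is strictly convex and $c_j\ne0$, so $\sigma_*^2<\sigma^2(O)$. By Theorem 2, no valid set does better than $O$. ∎
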